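# An exact entropy power inequality for differences of integer-valued random variables, and for sums of large entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. integer-valued random variables $X,X'$ of finite entropy, we prove that
$$H(X-X')-H(X)\ \ge\ \tfrac12 H(X-X' \bmod 2).$$
Equality holds exactly for symmetric discrete Gaussians on progressions of odd step, including their degenerate limits. In particular, if $X$ is even with probability $1/2$, the gain is at least half a bit, as in Shannon's entropy power inequality (EPI), with no error term. The inequality extends without loss to conditional entropies. For sums of independent variables that need not be identically distributed, we prove an exact inequality, with its equality cases, provided one entropy exceeds an absolute constant, which we do not compute. It gives the exact half bit when both variables are even with probability $1/2$.

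## I. Introduction

For i.i.d. real random variables of finite differential entropy, the EPI of Shannon and Stam [1], [2] gives
$$h(X\pm X')-h(X)\ \ge\ \tfrac12\log 2, \tag{1}$$
with equality precisely for Gaussians. On the integers, (1) cannot hold for every distribution, since $H(X\pm X')\le 2H(X)$.

One line of work restricts the distributions or changes the operation. Harremoës and Vignat [3] and Sharma, Das and Muthukrishnan [4] treated binomial laws, and Johnson and Yu [5] used thinning.

A second line allows every distribution and accepts a loss. Tao [6] proved the half-bit bound up to an error that vanishes as $H(X)\to\infty$. Haghighatshoar, Abbe and Telatar [7] proved $H(X+X')-H(X)\ge g(H(X))$ at every entropy, with $g$ increasing to about $0.18$ bits. They also gave non-identically distributed and conditional versions, motivated by Hadamard polarization [8]. Their bound at low entropy was improved in [9]. Wang [10] extended Tao's theorem to different distributions, with an explicit rate. Stability estimates for log-concave laws, again with error terms, appear in [11], [12]. As far as we know, no earlier EPI valid for all distributions on $\mathbb Z$ is attained by the discrete Gaussians.

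This paper gives such an inequality. The constant $\log 2$ in (1) comes from the Jacobian of the map $(x,y)\mapsto(x+y,x-y)$. On $\mathbb Z^2$, the same factor $2$ expresses that a sum and a difference have equal parity. We show that for differences, (1) becomes true and sharp once $\log2$ is replaced by the entropy of this parity. For sums that statement is false, and we prove a variant at large entropy. Parity was used before by Green, Manners and Tao [13], who showed $H(X\bmod 2)\le 10\,(H(X-X')-H(X))$ in $\mathbb Z^n$. For $n=1$, our inequality gives the optimal constant $2$.

The proof for differences starts from the estimation-theoretic proof of the EPI by Verdú and Guo [14], [15]. We run it conditionally on the parity, which makes the variables dependent. That an EPI for dependent variables hinges on the sign of a cross term is known from Johnson [16]. The new point is that here the cross term is a sum of squares. The rotation identity for lattice Gaussians behind the equality case is classical; see [17].

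For sums we combine compactness with a local expansion, following the general strategy of Bianchi and Egnell [18]. The compactness step uses rearrangements, in the spirit of [19], [20]. Stability of the continuous EPI without moment assumptions is studied in [21].

**Notation.** Logarithms are natural, so half a bit is $\frac12\log2$. The binary entropy function is $h_2$, and $\overline X=X\bmod 2$. We call $X$ *balanced* if $\overline X$ is uniform. For independent $X,Y$, put
$$\Delta(X,Y)=H(X+Y)-\tfrac12H(X)-\tfrac12H(Y).$$
The $N(0,v)$ density is $\varphi_v$. The discrete Gaussian $\gamma_{\mu,v}$ is the law on $\mathbb Z$ proportional to $\varphi_v(k-\mu)$. By continuity, $\gamma_{0,0}$ is the point mass at $0$ and $\gamma_{1/2,0}$ is uniform on $\{0,1\}$. Finally, $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$.

## II. Results

The first theorem holds at every finite entropy.

**Theorem 1.** *Let $X,X'$ be i.i.d. $\mathbb Z$-valued random variables of finite entropy. Then*
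$$H(X-X')-H(X)\ \ge\ \tfrac12H\big(\overline{X-X'}\big). \tag{2}$$
*Equality holds if and only if $X$ has the law of $a+dG$, where $a\in\mathbb Z$, $d$ is odd, and $G\sim\gamma_{\mu,v}$ with $\mu\in\{0,\frac12\}$ and $v\ge0$.*

*Remark 1.* If $\alpha=\mathbb P(X\text{ is odd})$, the right side of (2) is $\frac12h_2(2\alpha(1-\alpha))$. This is the exact minimum of the left side for every $\alpha\in[0,1]$. Indeed, the laws $\gamma_{0,v}$ and their translates realize every $\alpha\ne\frac12$. The laws $\gamma_{1/2,v}$ are balanced and realize every entropy $c\ge\log2$. So among balanced laws of any given entropy, the least gain is exactly half a bit.

*Remark 2.* For symmetric $X$, (2) is the elementary bound $I(X+X';X-X')\ge H(\overline{X-X'})$. In general that bound controls only the average of $H(X+X')$ and $H(X-X')$, and the sign in (2) matters. With a sum in place of the difference, (2) fails for every $\gamma_{\mu,v}$ with $2\mu\notin\mathbb Z$; see Section III-A.

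The second theorem concerns sums, and the two laws may differ.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $X,Y$ be independent $\mathbb Z$-valued random variables of finite entropy, with $\max\{H(X),H(Y)\}\ge c_0$. Then*
$$H(X+Y)-\frac{H(X)+H(Y)}2\ \ge\ \frac{H(\overline X)+H(\overline Y)}4. \tag{3}$$
*Equality holds if and only if the laws of $X$ and $Y$ are both translates of the law of $dG$, for one odd $d$ and one $G\sim\gamma_{1/2,v}$.*

*Remark 3.* For balanced variables the right side of (3) is half a bit, so the error terms of [6] and [10] disappear above $c_0$. The constant $c_0$ comes from a compactness argument. We have not proved (3) below it.

Theorem 1 holds unchanged with side information.

**Theorem 3.** *Let $(X,T)$ and $(X',T')$ be i.i.d. pairs, with $X$ integer-valued and $H(X|T)<\infty$. Then*
$$H(X-X'|T,T')-H(X|T)\ \ge\ \tfrac12H\big(\overline{X-X'}\,\big|\,T,T'\big). \tag{4}$$

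Applying (4) to successive binary digits removes the parity from the statement. The result is a bound for differences of the type sought in [7].

**Corollary 1.** *There is an increasing function $g$, given in Section III-C, such that the left side of (4) is at least $g(H(X|T))$. It satisfies $g(c)/c\to1$ as $c\to0$ and $g(c)\to\frac12\log2$ as $c\to\infty$. Both limits are optimal.*

*Remark 4.* To obtain conditional bounds, [7, Conjecture 1] proposed that the closure of the set of triples $(H(p*q),H(p),H(q))$ is convex. This is false. The set contains $(0,0,0)$ and, by Remark 1, $(c+\frac12\log2,c,c)$ for all large $c$. Convexity would put $(1,1,1)$ in its closure, contrary to [7, Theorem 2]. Our proof of Theorem 3 uses positive definiteness instead.

## III. Proof techniques

We state the lemmas here and deduce the theorems from them. The lemmas are proved in the appendices.

### A. EPI for i.i.d. random variables

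Let $X$ be integer-valued with finite entropy. For $t>0$, observe $U=tX+\sqrt t\,Z$, where $Z$ is an independent standard Gaussian. Put
$$m=\mathbb E[(-1)^X|U],\qquad k=\operatorname{Cov}(X,(-1)^X\,|\,U),\qquad \xi_X(j,t)=\mathbb E[m^{2j+1}k].$$
We regard $\xi_X$ as an element of the Hilbert space $L^2(\{0,1,\dots\}\times(0,\infty))$. It measures the asymmetry of $X$.

**Lemma 1.** *We have $\|\xi_X\|^2\le2H(X)$, $\xi_{X+1}=\xi_X$ and $\xi_{-X}=-\xi_X$. For independent integer-valued $X,Y$ of finite entropy,*
$$2H(X-Y)-H(X)-H(Y)=H\big(\overline{X-Y}\big)+\langle\xi_X,\xi_Y\rangle+\mathcal R(X,Y), \tag{5}$$
*where $\mathcal R(X,Y)\ge0$. Moreover, $\mathcal R(X,Y)=0$ if and only if $X+Y$ and $X-Y$ are conditionally independent given their parity.*

**Lemma 2.** *Let $X,X'$ be i.i.d. and integer-valued. Then $X+X'$ and $X-X'$ are conditionally independent given their parity if and only if $X$ has the law of $a+dG$, where $d$ is odd and $G$ is either $\{0,1\}$-valued or has a law $\gamma_{\mu,v}$. For such $X$, we have $\xi_X=0$ if and only if the law of $X$ is symmetric about some point.*

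Both lemmas are proved in Appendix A.

**Proof of Theorem 1.** Take $Y=X'$ in (5). The inner product is $\|\xi_X\|^2\ge0$, which gives (2). Equality holds exactly when $\mathcal R(X,X')=0$ and $\xi_X=0$. By Lemma 2, this gives the stated laws. ∎

For $X\sim\gamma_{\mu,v}$ and $Y=-X'$, identity (5) reads
$$2H(X+X')-2H(X)=H\big(\overline{X+X'}\big)-\|\xi_X\|^2.$$
Together with Lemma 2, this proves the last assertion of Remark 2.

### B. EPI for non-i.i.d. random variables

For sums the inner product in (5) can be negative, and we argue differently. We work along a sequence of independent pairs $(X,Y)$ of finite entropy, with laws $p,q$. The index is suppressed, and we pass to subsequences freely. Lemmas 3–6 are proved in Appendix B.

**Lemma 3.** *Suppose that $\max\{H(X),H(Y)\}\to\infty$ and $\Delta(X,Y)\le\frac12\log2$. Then, along a subsequence, $\Delta(X,Y)\to\frac12\log2$. Moreover, there are integers $a_1,a_2$ and $d\ge1$, and numbers $v\to\infty$, such that the laws of $(X-a_1)/d$ and $(Y-a_2)/d$ are within $o(1)$ of $\gamma_{0,v}$ in total variation.*

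For the next three lemmas, assume this conclusion with $d$ odd. Replace $X,Y$ by $(X-a_1)/d$ and $(Y-a_2)/d$. The parity of $x\in d^{-1}\mathbb Z$ now means that of $dx$, which is the usual parity when $x$ is an integer.

Choose $\gamma_1=\gamma_{\mu_1,v}$ and $\gamma_2=\gamma_{\mu_2,v}$, with a common $v$, to minimize
$$\rho=d_H^2(p,\gamma_1)+d_H^2(q,\gamma_2).$$
Any choice at least as good as that of Lemma 3 is within $o(1)$ of it in total variation, which confines its parameters to a compact set. So the minimum is attained, $\rho\to0$ and $v\to\infty$. Put
$$b_i=\sum_x(-1)^x\gamma_i(x),\qquad b^2=b_1^2+b_2^2,\qquad \hat x=\frac{x-\mu_1}{\sqrt v},\qquad \hat y=\frac{y-\mu_2}{\sqrt v}.$$

If $\rho>0$, let $L=\log(1/\rho)$. Let $X_0$ be $X$ conditioned on its *bulk* $\{x\in\mathbb Z:\hat x^2\le2.4L\}$, and let $\eta_1$ be the probability removed. Define $Y_0$ and $\eta_2$ likewise. If $\rho=0$, put $X_0=X$, $Y_0=Y$ and $\eta_i=0$. With $p_0,q_0$ the laws of $X_0,Y_0$, define the relative entropies
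$$D_1=D(p_0\|\gamma_1),\qquad D_2=D(q_0\|\gamma_2),\qquad D_3=D(p_0*q_0\,\|\,\gamma_1*\gamma_2).$$

To reach an exact inequality, every error must be $o(\rho+b^2)$, however small $\rho$ and $b$ are in terms of $v$.

**Lemma 4.**
$$\Delta(X,Y)-\tfrac12\log2\ \ge\ (1-\eta_1)(1-\eta_2)\big[\Delta(X_0,Y_0)-\tfrac12\log2\big]+\eta_1+\eta_2-o(\rho).$$

**Lemma 5.** *We have $D_3\le\frac13(D_1+D_2)+o(\rho)$. Also, $\sum(p_0-\gamma_1)\hat x$ and $\sum(q_0-\gamma_2)\hat y$ are $o(\sqrt\rho)$.*

**Lemma 6.**
$$\Delta(X_0,Y_0)-\tfrac12\log2\ \ge\ \tfrac12(D_1+D_2)-D_3-o(\rho+b^2).$$

**Proof of Theorem 2.** The stated pairs are symmetric and balanced, so they give equality by Theorem 1. Suppose that no $c_0$ works. Then there is a sequence of pairs, none of the stated form, with $\max\{H(X),H(Y)\}\to\infty$ and
$$\Delta(X,Y)\le\tfrac14\big(H(\overline X)+H(\overline Y)\big)\le\tfrac12\log2-\tfrac18\beta^2. \tag{6}$$
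Here $\beta^2=(\mathbb E(-1)^X)^2+(\mathbb E(-1)^Y)^2$, and the last step is Pinsker's inequality.

By Lemma 3, $\Delta(X,Y)\to\frac12\log2$. Hence $\beta\to0$, so $d$ is eventually odd and Lemmas 4–6 apply. Since $d_H^2\le D$ and $d_H^2(p,p_0)\le2\eta_1$, the triangle inequality gives
$$\rho\le2(D_1+D_2)+4(\eta_1+\eta_2).$$
Therefore
$$\Delta(X,Y)-\tfrac12\log2\ \ge\ \tfrac17(D_1+D_2)+\eta_1+\eta_2-o(\rho+b^2)\ \ge\ \tfrac1{14}\rho-o(\rho+b^2).$$
Together with (6), this gives $\rho+\beta^2=o(\rho+b^2)$.

On the other hand, $\|p-\gamma_1\|_1\le2d_H(p,\gamma_1)$ and the same bound for $q$ give $b^2\le2\beta^2+8\rho$. Hence $\rho=b=0$ eventually. So $p=\gamma_1$ and $q=\gamma_2$ are balanced, and (10) below gives $\mu_1,\mu_2\in\frac12+\mathbb Z$. The pair is then of the stated form, a contradiction. ∎

### C. Conditional EPI

**Proof of Theorem 3.** Let $\xi_T$ be the vector $\xi$ of the conditional law of $X$ given $T$. By Lemma 1, $\mathbb E\|\xi_T\|^2\le2H(X|T)<\infty$. Apply (5) to the two conditional laws and average over $T,T'$. By independence,
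$$\mathbb E\langle\xi_T,\xi_{T'}\rangle=\|\mathbb E\xi_T\|^2\ge0,$$
and (4) follows. ∎

**Proof of Corollary 1.** Define $\psi$ on $[0,\log2]$ by $\psi(h_2(a))=h_2(2a(1-a))$. It is continuous and increasing, $\psi(x)>x$ in the interior, and $\psi(x)/x\to2$ as $x\to0$. For $0<y<\frac12\log2$, put
$$\kappa(y)=\inf\{\psi(x)/x-1:\ 0<\psi(x)\le2y\}.$$
This function is positive, continuous and nonincreasing, with limits $1$ and $0$ at the two ends. Let $g$ be the inverse of $y\mapsto y/\kappa(y)$, with $g(0)=0$. It has the stated limits. They are optimal because the gain never exceeds $H(X|T)$, and by Remark 1.

Let $\delta$ be the left side of (4), and let $T_j=(T,X\bmod2^j)$. Let $h_j$ be the entropy of the digit $\overline{\lfloor X/2^j\rfloor}$ given $T_j$, so that $\sum_jh_j=H(X|T)$. Let $s_j$ be the entropy, given $T_j,T_j'$, of the sum modulo $2$ of the $j$th digits of $X$ and $X'$. Mrs. Gerber's Lemma [22] gives $s_j\ge\psi(h_j)$.

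Reveal the first $n$ digits of $X-X'$ one at a time. Since conditioning reduces entropy,
$$H(X-X'|T,T')\ge\sum_{j<n}s_j+H(X-X'|T_n,T_n').$$
Theorem 3, applied to $\lfloor X/2^n\rfloor$ with side information $T_n$, now gives
$$\delta\ \ge\ \sum_{j<n}(s_j-h_j)+\tfrac12s_n\qquad(n\ge0).$$
In particular, $\psi(h_n)\le2\delta$ for every $n$. If $\delta=0$, this forces $H(X|T)=0$. If $0<\delta<\frac12\log2$, it gives $s_j-h_j\ge\kappa(\delta)h_j$. Letting $n\to\infty$ then yields $\delta\ge\kappa(\delta)H(X|T)$, that is, $\delta\ge g(H(X|T))$. For larger $\delta$ there is nothing to prove. ∎

## IV. Open problems

### A. Sums at bounded entropy

**Conjecture 1.** *Inequality (3) holds for all independent integer-valued $X,Y$ of finite entropy.*

Since $H(\overline{X+Y})\ge\max\{H(\overline X),H(\overline Y)\}$, identity (5) proves this whenever $\langle\xi_X,\xi_Y\rangle\le0$. That includes every pair in which one variable is symmetric. Theorem 2 reduces the remaining cases to bounded entropy.

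### B. Higher dimension

For i.i.d. vectors of finite entropy in $\mathbb Z^n$, the chain rule and Theorem 3 give
$$H(X-X')-H(X)\ge\tfrac12\sum_{i=1}^nH\big(\overline{X_i-X_i'}\,\big|\,X_{<i},X'_{<i}\big).$$
We do not know whether the right side can be raised to $\frac12H(X-X'\bmod 2)$. Our sum-of-squares formula uses that the parity is a single bit.

## Appendix A. EPI for i.i.d. random variables

We use the formula of Guo, Shamai and Verdú [14]. For a random vector $W$ in $\mathbb Z^n$ and an independent standard Gaussian vector $Z$,
$$H(W)=\frac12\int_0^\infty\mathbb E\operatorname{tr}\operatorname{Cov}(W\,|\,tW+\sqrt t\,Z)\,dt. \tag{7}$$
For finite support, this is the integral of their relation between mutual information and mean-square error.

No moment assumption is needed. With $\varphi$ the standard Gaussian density on $\mathbb R^n$, the integrand equals
$$\int\min_c\sum_w\mathbb P(W=w)\,\varphi(y-\sqrt t\,w)\,|w-c|^2\,dy.$$
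Restricting the sum to $|w|\le N$ gives a quantity that increases to this one as $N\to\infty$. So (7) follows from the finite case by monotone convergence.

**Proof of Lemma 1.** Replacing $X$ by $X+1$ changes the signs of both $m$ and $k$. Replacing $(X,U)$ by $(-X,-U)$ changes only the sign of $k$. This proves the two symmetries.

Let $U=tX+\sqrt t\,Z$ and $V=tY+\sqrt t\,Z'$, with independent noises. Let $m',k'$ be the analogues of $m,k$ for $Y$. Put $S=X+Y$, $D=X-Y$ and $\varepsilon=(-1)^D$. The variables $X-U/t$ and $Y-V/t$ are square integrable, so the usual identities for conditional variances apply below.

Given $(U,V)$, the variables $X,Y$ are independent. Under this conditional law,
$$\operatorname{Var}\varepsilon=1-m^2m'^2,\qquad\operatorname{Cov}(X,\varepsilon)=km',\qquad\operatorname{Cov}(Y,\varepsilon)=mk'.$$
Since $\varepsilon$ is binary, conditional expectations given $\varepsilon$ are linear regressions. The law of total covariance therefore gives
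$$\mathbb E\big[\operatorname{Cov}(X,Y|U,V,\varepsilon)\,\big|\,U,V\big]=-\frac{mk\,m'k'}{1-m^2m'^2}=-\sum_{j\ge0}(m^{2j+1}k)(m'^{\,2j+1}k'). \tag{8}$$
If $|mm'|=1$, then $k=k'=0$ and the fraction is read as $0$.

The terms of the series have a common sign. By Cauchy–Schwarz, the absolute value of their sum is at most $\frac12(\operatorname{Var}(X|U)+\operatorname{Var}(Y|V))$. By (7), the expectation of this bound has integral $H(X)+H(Y)$ over $t$. So we may integrate term by term, and the independence of $U$ and $V$ gives
$$-\int_0^\infty\mathbb E\operatorname{Cov}(X,Y|U,V,\varepsilon)\,dt=\langle\xi_X,\xi_Y\rangle.$$
Taking $Y$ with the law of $X$ also proves $\|\xi_X\|^2\le2H(X)$.

Now apply (7) conditionally on $\varepsilon$. The variable $U-V$ observes $D$ at signal-to-noise ratio $t/2$, so
$$\begin{aligned}
H(X,Y|\varepsilon)&=\frac12\int_0^\infty\mathbb E\big[\operatorname{Var}(X|U,V,\varepsilon)+\operatorname{Var}(Y|U,V,\varepsilon)\big]\,dt,\\
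2H(D|\varepsilon)&=\frac12\int_0^\infty\mathbb E\operatorname{Var}(D|U-V,\varepsilon)\,dt\\
&=\frac12\int_0^\infty\big[\mathbb E\operatorname{Var}(D|U,V,\varepsilon)+R(t)\big]\,dt,
\end{aligned}$$
where
$$R(t)=\mathbb E\big(\mathbb E[D|U,V,\varepsilon]-\mathbb E[D|U-V,\varepsilon]\big)^2.$$
Expanding $\operatorname{Var}(X-Y|U,V,\varepsilon)$ and subtracting gives
$$2H(D|\varepsilon)-H(X,Y|\varepsilon)=\langle\xi_X,\xi_Y\rangle+\frac12\int_0^\infty R(t)\,dt.$$
As $\varepsilon$ is a function of $D$, the left side is $2H(D)-H(X)-H(Y)-H(\varepsilon)$. This is (5), with $\mathcal R=\frac12\int R$.

The noises in $U+V$ and $U-V$ are independent. Hence, if $S$ and $D$ are conditionally independent given $\varepsilon$, then $R\equiv0$.

Conversely, suppose $R(t)=0$ for some $t>0$. For a value $\sigma$ of $\varepsilon$ with positive probability, put
$$F(y,z)=\mathbb E\big[e^{yS+zD-t(S^2+D^2)/4}\,\big|\,\varepsilon=\sigma\big].$$
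Then $\mathbb E[D|U,V,\varepsilon=\sigma]$ equals $\partial_z\log F$ at $y=(U+V)/2$, $z=(U-V)/2$. This continuous function does not depend on $y$, because $R(t)=0$ and $(U,V)$ has a positive conditional density. So $F$ is a product of a function of $y$ and a function of $z$. By uniqueness of Laplace transforms, the conditional law of $(S,D)$ is a product law. ∎

For the next proof and for Appendix B, put $\theta_v(\mu)=\sum_{x\in\mathbb Z}\varphi_v(x-\mu)$ and $\omega=e^{-2\pi^2v}$. Poisson summation and Jacobi's triple product give
$$\theta_v(\mu)=\sum_{n\in\mathbb Z}\omega^{n^2}e^{2\pi in\mu}=\prod_{n\ge1}(1-\omega^{2n})\big(1+2\omega^{2n-1}\cos2\pi\mu+\omega^{4n-2}\big). \tag{9}$$
Thus $\theta_v$ has a positive derivative as a function of $\cos2\pi\mu$.

Let $G\sim\gamma_{\mu,v}$ and $\beta(\mu)=\mathbb E(-1)^G$. The odds that $G$ is even are $\theta_{v/4}(\frac\mu2)/\theta_{v/4}(\frac{\mu-1}2)$. By (9), this ratio has a positive derivative in $\cos\pi\mu$, and it equals $1$ when $\cos\pi\mu=0$. Consequently,
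$$\beta(\mu)=0\iff\mu\in\tfrac12+\mathbb Z,\qquad\quad\beta'(\mu)=0\iff\mu\in\mathbb Z. \tag{10}$$

**Proof of Lemma 2.** Conditional independence is equivalent to a factorization
$$p(x)p(x')=f(x+x')\,\tilde f(x-x')\qquad(x,x'\in\mathbb Z).$$
It is invariant under translations and under dilations by odd integers. Discrete Gaussians have such a factorization. For $\{0,1\}$-valued variables, either the sum or the difference is constant given the parity. So all the listed laws have the property.

Conversely, assume the property, and suppose that the support $A$ has at least two points. If $s\in A+A$ and $e\in A-A$ have equal parity, then $(s\pm e)/2\in A$. Apply this with $s$ the sum of two consecutive points of $A$. The choice $e=0$ shows that every gap of $A$ is odd. Choosing $e$ to be the least gap shows that all gaps are equal. We may therefore assume that $A$ is an interval of integers.

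If $|A|=2$, we are done. Otherwise $2\in A-A$, and the choice $s=2x$ gives $x\pm1\in A$ for every $x\in A$. Hence $A=\mathbb Z$, and
$$\frac{p(x+1)p(x-1)}{p(x)^2}=\frac{\tilde f(2)}{\tilde f(0)}.$$
So $\log p$ is quadratic. Since $p$ is summable, it is a discrete Gaussian.

A symmetric law has $\xi_X=0$ by Lemma 1. For the converse, write $\xi_X(0,t)=\mathbb E[mX((-1)^X-m)]$. As $t\to0$, the bounded variable $m$ tends to $\mathbb E(-1)^X$ in probability. Hence $\xi_X=0$ forces
$$\mathbb E(-1)^G\cdot\operatorname{Cov}(G,(-1)^G)=0.$$
For a $\{0,1\}$-valued $G$, this means that $G$ is constant or uniform. For $G\sim\gamma_{\mu,v}$, the product is $v\beta(\mu)\beta'(\mu)$, so $2\mu\in\mathbb Z$ by (10). ∎

## Appendix B. EPI for non-i.i.d. random variables

We use three known results.

- *Pollard* [23], applied modulo a large prime. For finite $A,B\subset\mathbb Z$ and an integer $0\le t\le\min\{|A|,|B|\}$,
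$$\sum_s(1_A*1_B(s)-t)_+\le(|A|-t)(|B|-t).$$
- *Shao and Xu* [24, Theorem 1.1], in the following special case. Let $A,B\subset\mathbb Z$ with $|A|=|B|=n\to\infty$. Suppose that all but $o(n^2)$ pairs in $A\times B$ have their sum in a set of size $2n+o(n)$. Then $A$ and $B$ differ by $o(n)$ elements from $n$-term progressions with a common step.
- *Kac and Bernstein* [25]. If two independent real random variables have independent sum and difference, they are Gaussian with equal variances.

**Proof of Lemma 3.** Since $\Delta\ge\frac12|H(X)-H(Y)|$, we have $M:=e^{H(X)}\to\infty$. Let $r=p*q$.

*Step 1: limiting profiles.* Put $i_1=-\log p(X)$, $i_2=-\log q(Y)$ and $i_3=-\log r(X+Y)$. Then
$$\mathbb Ee^{i_1-i_3}=\sum_yq(y)\sum_{x:\,p(x)>0}r(x+y)\le1,$$
and likewise for $i_2$. So $J=i_3-\max\{i_1,i_2\}$ satisfies $\mathbb Ee^{-J}\le2$.

As $\Delta=\mathbb EJ+\frac12\mathbb E|i_1-i_2|$, both $\mathbb E|J|$ and $\mathbb E|i_1-i_2|$ are bounded. Independence and Jensen's inequality give $\mathbb E|i_2-\log M|\le\mathbb E|i_2-i_1|$. Thus all three variables $i_j-\log M$ are bounded in $L^1$, and we may assume that they converge jointly in law.

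Let $p^\downarrow$ be the decreasing rearrangement of $p$, and put $f(x)=Mp^\downarrow(\lceil2M|x|\rceil)$. This is an even density, nonincreasing in $|x|$. The variable $i_1-\log M$ has the law of $-\log f(W)$ for $W\sim f$. So the mass of $f$ where $f\notin[1/K,K]$ is uniformly small for large $K$. The rest of $f$ is bounded by $K$ and supported in $[-K/2,K/2]$.

By Helly's theorem, a subsequence of $f$ therefore converges almost everywhere and in $L^1$ to a density $f_1$. Define $f_2,f_3$ in the same way from $q,r$. The limit of $i_j-\log M$ is integrable and has mean $h(f_j)$. The negative parts of $i_3-\frac12(i_1+i_2)\ge J$ are uniformly integrable, so Fatou's lemma gives
$$h(f_3)-\tfrac12h(f_1)-\tfrac12h(f_2)\le\liminf\Delta\le\tfrac12\log2. \tag{11}$$

*Step 2: the profiles are Gaussian.* For $x>0$, let $A_x$ be a set of $\lfloor xM\rfloor$ most likely integers under $p$, chosen to be nested in $x$. Define $B_y$ and $C_z$ from $q$ and $r$. The functions
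$$M^{-2}\,\#\{(a,a')\in A_x\times B_y:\ a+a'\in C_z\}$$
are bounded by $xy$, and are Lipschitz on bounded sets up to an error $O(1/M)$. We may assume that they converge to a continuous function $\Lambda(x,y,z)$. Pollard's inequality gives
$$\Lambda\le\Lambda_0:=\min_{0\le t\le\min\{x,y\}}\big[tz+(x-t)(y-t)\big]=\int_{I_z}1_{I_x}*1_{I_y},$$
where $I_x=[-x/2,x/2]$.

Write $f_j=\int1_{I_x}\,d\nu_j(x)$. By Step 1,
$$\Big\|p-M^{-1}\int1_{A_x}\,d\nu_1(x)\Big\|_1\to0, \tag{12}$$
and similarly for $q$. Taking the limit of $r(C_z)$, we obtain
$$\int_{I_z}f_3=\iint\Lambda\,d\nu_1d\nu_2\le\iint\Lambda_0\,d\nu_1d\nu_2=\int_{I_z}f_1*f_2. \tag{13}$$

It follows that, for all $t>0$,
$$\int(f_3-t)_+\le\int(f_1*f_2-t)_+\le\int(f_1-t)_+,$$
the last step by Jensen's inequality. For a density $f$ we have
$$-h(f)=1+\int_0^\infty\Big[\int(f-t)_+-1_{t<1}\Big]\frac{dt}t.$$
So $h(f_1*f_2)$ is finite and at most $h(f_3)$. Equality forces $f_3=f_1*f_2$, since both densities are even and nonincreasing in $|x|$.

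Let $W_1,W_2$ be independent with densities $f_1,f_2$. By symmetry,
$$2h(f_1*f_2)-h(f_1)-h(f_2)-\log2=I(W_1+W_2;W_1-W_2)\ge0.$$
Comparison with (11) shows that $\Delta\to\frac12\log2$, that $f_3=f_1*f_2$, and that this mutual information vanishes. By Kac–Bernstein, $f_1=f_2=\varphi_\tau$ for some $\tau>0$. The measures $\nu_1,\nu_2$ then have full support, so equality in (13) gives $\Lambda\equiv\Lambda_0$.

*Step 3: the level sets are aligned.* We have $\Lambda(x,x,2x)=x^2$. By Shao–Xu, $A_x$ and $B_x$ are within $o(M)$ of progressions with a common step $d_x$.

Let $x<x'<\frac32x$. The progressions for $A_x\subset A_{x'}$ intersect in at least a fraction $\frac23-o(1)$ of each. So the intersection contains two consecutive terms of each, and the two progressions have the same step and residue class. The same holds for $B_x\subset B_{x'}$.

After translating and dividing by $d=d_1$, each fixed $A_x$ and $B_x$ is therefore within $o(M)$ of an interval of integers. By a diagonal argument, the centres of these intervals, divided by $M$, converge for rational $x$ to numbers $c_1(x)$ and $c_2(x)$. Choose the translations so that $c_1(1)=c_2(1)=0$.

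Let $x<y$ be rational. Up to null sets, $I_y$ is the only set of measure $y$ that maximizes the integral of the trapezoid $1_{I_x}*1_{I_y}$. Hence $\Lambda(x,y,y)=\Lambda_0(x,y,y)$ forces $C_y$ to be within $o(M)$ of the integer interval of length $yM$ centred at $(c_1(x)+c_2(y))M$. The set $C_y$ does not depend on $x$, so $c_1\equiv0$. Likewise $c_2\equiv0$.

Nestedness extends this to all real $x>0$. By (12) and dominated convergence, both normalized laws are within $o(1)$ of $\gamma_{0,\tau M^2}$. ∎

In the rest of the appendix, $\theta=\theta_v$ and $\gamma_3=\gamma_1*\gamma_2$. Completing the square gives
$$\gamma_3(s)=\frac{\Theta_{\overline s}}{\theta(\mu_1)\theta(\mu_2)}\,\varphi_{2v}(s-\mu_1-\mu_2),\qquad\Theta_j=\theta_{v/2}\Big(\frac{j+\mu_1-\mu_2}2\Big). \tag{14}$$
By (9), all theta factors are $1+o(1)$. Lemmas 4 and 5 are trivial when $\rho=0$, so we assume $\rho>0$ in their proofs.

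**Proof of Lemma 4.** For any two laws and any set $A$, we have $P(A)\le2Q(A)+2d_H^2(P,Q)$. The mass of $\gamma_i$ outside the bulk is $O(\rho^{1.2})$. Hence $\eta_i=O(\rho)$, and $d_H^2(p_0,\gamma_1)$ and $d_H^2(q_0,\gamma_2)$ are $O(\rho)$.

Assume $\eta_1>0$. Let $E$ indicate that $X$ is outside its bulk, and let $X_1$ be $X$ conditioned on that event. Then
$$\Delta(X,Y)=(1-\eta_1)\Delta(X_0,Y)+\eta_1\Delta(X_1,Y)+I(E;X+Y)-\tfrac12h_2(\eta_1),$$
and $\Delta(X_1,Y)\ge0$.

Let $A$ be the set of $s$ with $s\notin\mathbb Z$ or $(s-\mu_1-\mu_2)^2>2.3Lv$. We have $X_1+Y\in A$ whenever $Y\in\mathbb Z$ and $|\hat Y|\le0.03\sqrt L$, an event of probability $1-o(1)$. On the other hand, (14) and $d_H^2(p*q,\gamma_3)=O(\rho)$ give $\mathbb P(X+Y\in A)=O(\rho^{0.575})$. By data processing,
$$I(E;X+Y)\ge\eta_1D(X_1+Y\,\|\,X+Y)\ge0.57L\eta_1$$
eventually. Also $h_2(\eta_1)\le\eta_1\log(e/\eta_1)\le1.1L\eta_1+\rho^{1.1}$. Therefore
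$$\Delta(X,Y)-\tfrac12\log2\ge(1-\eta_1)\big[\Delta(X_0,Y)-\tfrac12\log2\big]+0.01L\eta_1-\rho^{1.1}.$$
This also holds when $\eta_1=0$. Repeat the argument for $Y$, with $X_0$ as the other summand. Since $L\to\infty$, the lemma follows. ∎

**Proof of Lemma 5.** Write $p_0=(1+u_1)\gamma_1$ and $q_0=(1+u_2)\gamma_2$. Norms and expectations below refer to the appropriate $\gamma_i$. Let $\Phi(u)=(1+u)\log(1+u)-u$, so that $D_i=\mathbb E\Phi(u_i)$ for $i=1,2$.

Split $u_i=u_i'+u_i''$, where $u_i'=u_i1_{|u_i|\le1/L}$. Since $\mathbb E(\sqrt{1+u_i}-1)^2=O(\rho)$,
$$\|u_i'\|_2^2=O(\rho),\qquad\|u_i''\|_1=O(L\rho).$$
For independent $G_i\sim\gamma_i$, put
$$B(f,\tilde f)=\mathbb E[f(G_1)\tilde f(G_2)\,|\,G_1+G_2],\qquad K_1f=B(f,1),\qquad K_2f=B(1,f).$$
Then $D_3=\mathbb E\Phi(w+z)$, where
$$w=K_1u_1'+K_2u_2',\qquad z=K_1u_1''+K_2u_2''+B(u_1,u_2).$$

*Step 1: the remainder $z$.* On $[0,\infty)$, the function $\Phi$ is increasing and convex, with
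$$\Phi(2a)\le4\Phi(a),\qquad\Phi(a)\le a^2,\qquad\tfrac12a\log(1+a)\le\Phi(a)\le a\log(1+a).$$
The last bounds imply $\Phi(aa')\le2a'\Phi(a)+2a\Phi(a')$. For $u\ge-1$ we also have $\Phi(|u|)\le\Phi(u)\le3\Phi(|u|)$. Now
$$|z|\le2K_1|u_1''|+2K_2|u_2''|+|B(u_1',u_2')|+B(|u_1''|,|u_2''|).$$
Up to a constant factor, it suffices to bound $\mathbb E\Phi$ of each term.

The third term contributes at most $\|u_1'\|_2^2\|u_2'\|_2^2=O(\rho^2)$. By Jensen's inequality, the fourth contributes $O(L\rho)(D_1+D_2)$.

In the first term, $|u_1''|=1$ outside the bulk, and that part contributes $O(\rho^{1.2})$. For $x$ in the bulk, (14) gives
$$\sum_s\frac{\gamma_2(s-x)^2}{\gamma_3(s)}=O(v^{-1/2})\sum_ye^{-\hat y^2+(\hat x+\hat y)^2/4}=O(e^{\hat x^2/3})=O(\rho^{-0.8}).$$
By Minkowski's inequality, the bulk part of $K_1|u_1''|$ therefore has squared $L^2$ norm $O(L^2\rho^{1.2})$. The second term is the same. Altogether,
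$$\mathbb E\Phi(|z|)=o(\rho+D_1+D_2).$$

For every $\epsilon>0$ there are $\delta,C>0$ such that
$$\Phi(w+z)\le(\tfrac12+\epsilon)w^2+C\Phi(|z|)\qquad\text{whenever }|w|\le\delta\text{ and }w+z\ge-1.$$
For $|z|\le\delta$ this follows from Taylor's formula. For $|z|>\delta$, the left side is at most $3\Phi(2|z|)$. Since $|w|\le2/L$ and $\|w\|_2^2=O(\rho)$, we conclude that
$$D_3\le\tfrac12\|w\|_2^2+o(\rho+D_1+D_2). \tag{15}$$

*Step 2: the main term $w$.* Embed $L^2(\gamma_1)$ isometrically in $L^2(\mathbb R)$ by sending $f$ to the step function equal to $v^{1/4}\sqrt{\gamma_1(x)}\,f(x)$ on the interval of length $v^{-1/2}$ centred at $\hat x$. Do the same for $\gamma_2$, and for $\gamma_3$ with the coordinate $(s-\mu_1-\mu_2)/\sqrt v$. Along a subsequence, the image of $u_i'/\sqrt\rho$ converges weakly to $F_i\sqrt{\varphi_1}$, for some $F_i\in L^2(\varphi_1)$.

By (14), $K_i$ becomes an integral operator whose kernel is $1+o(1)$ times a step approximation of
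$$\sqrt{\varphi_1(x)}\;\varphi_1(s-x)\big/\sqrt{\varphi_2(s)}.$$
The exponent of this kernel, $-\frac34x^2+sx-\frac38s^2$, is negative definite. So the operators converge in Hilbert–Schmidt norm to a compact operator, and the image of $w/\sqrt\rho$ converges strongly.

The limit operator is $F\mapsto\mathbb E[F(Z)|Z+Z']$, for independent standard Gaussians $Z,Z'$. It sends the $n$th orthonormal Hermite polynomial of $Z$ to $2^{-n/2}$ times that of $(Z+Z')/\sqrt2$. If $a_{in}$ are the Hermite coefficients of $F_i$, then
$$\|w\|_2^2/\rho\ \to\ \sum_{n\ge0}2^{-n}(a_{1n}+a_{2n})^2. \tag{16}$$

*Step 3: the terms with $n\le2$ vanish.* Let $P$ be a fixed polynomial of degree at most $2$. On the bulk, $P(\hat x)=O(L)$. We also have $\sqrt{1+u_1}-1=\frac12u_1'+O(u_1'^{\,2}+|u_1''|)$. Therefore
$$\begin{aligned}
\sum(p_0-\gamma_1)P(\hat x)&=\sqrt\rho\,\langle F_1,P\rangle+o(\sqrt\rho),\\
\sum(\sqrt{p_0\gamma_1}-\gamma_1)P(\hat x)&=\tfrac12\sqrt\rho\,\langle F_1,P\rangle+o(\sqrt\rho).
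\end{aligned}$$
The second line remains true with $p$ in place of $p_0$. Indeed, the change is $O(\eta_1)$ on the bulk, and $o(\sqrt{\eta_1})$ outside it by Cauchy–Schwarz. The same formulas hold for $q$.

The first line with $P=1$ gives $a_{i0}=0$. Differentiating $\rho$ in $\mu_1$ at its minimum gives
$$\sum(\sqrt{p\gamma_1}-\gamma_1)(\hat x-\mathbb E_{\gamma_1}\hat x)=0.$$
So $a_{11}=0$, and likewise $a_{21}=0$. By the first line, this proves the second assertion of the lemma. Differentiating in $v$ gives
$$\sum(\sqrt{p\gamma_1}-\gamma_1)(\hat x^2-\mathbb E_{\gamma_1}\hat x^2)+\sum(\sqrt{q\gamma_2}-\gamma_2)(\hat y^2-\mathbb E_{\gamma_2}\hat y^2)=0,$$
so $a_{12}+a_{22}=0$.

The limit in (16) is thus at most $\frac14(\|F_1\|^2+\|F_2\|^2)$. Finally,
$$D_i\ge(\tfrac12-o(1))\|u_i'\|_2^2\ge\tfrac12\rho\|F_i\|^2-o(\rho).$$
So (15) gives $D_3\le(\frac14+o(1))(D_1+D_2)+o(\rho)$. ∎

**Proof of Lemma 6.** Let $e_1=\sum p_0\hat x$ and $e_2=\sum q_0\hat y$. Let $\beta_1=\mathbb E(-1)^{X_0}$ and $\beta_2=\mathbb E(-1)^{Y_0}$.

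Write each entropy in $\Delta(X_0,Y_0)$ as a cross-entropy against $\gamma_i$ minus $D_i$, and use (14). The second moments cancel, leaving
$$\begin{aligned}
\Delta(X_0,Y_0)-\tfrac12\log2={}&\tfrac12(D_1+D_2)-D_3+\tfrac12e_1e_2\\
&-\tfrac12\beta_1\beta_2\log\frac{\Theta_0}{\Theta_1}+\tfrac12\log\frac{\theta(\mu_1)\theta(\mu_2)}{\Theta_0\Theta_1}.
\end{aligned} \tag{17}$$

Put $\omega=e^{-2\pi^2v}$ and $c_i=|\cos\pi\mu_i|$. Poisson summation gives
$$\theta(\mu_i)\,b_i=2\sum_{n\ge1\text{ odd}}\omega^{n^2/4}\cos\pi n\mu_i.$$
Since $|\cos\pi n\mu_i|\le nc_i$ for odd $n$, we get $|b_i|=(2+o(1))\,\omega^{1/4}c_i$.

The mean of $\hat x$ under $\gamma_1$ is $\sqrt v\,\theta'(\mu_1)/\theta(\mu_1)=O(\sqrt v\,\omega c_1)=o(|b_1|)$, and similarly for $\hat y$. With Lemma 5, this gives $e_1e_2=o(\rho+b^2)$.

Next, $\beta_i=b_i+O(\sqrt\rho)$ and $\Theta_0/\Theta_1\to1$. So the term containing $\beta_1\beta_2$ is also $o(\rho+b^2)$.

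For the last term we use Landen's identity
$$\theta_{v/2}(z)\,\theta_{v/2}(z+\tfrac12)=\theta(\tfrac12)\,\theta(2z+\tfrac12).$$
To verify it, multiply the two Fourier series on the left. The terms with indices of opposite parity cancel in pairs. Writing the remaining indices as $n+n'$ and $n-n'$ gives the right side.

By (9), $\theta(\mu_i)\ge\theta(\frac12)$ and $\theta(\frac12+z)=\theta(\frac12)+O(\omega\sin^2\pi z)$. Since $|\sin\pi(\mu_1-\mu_2)|\le c_1+c_2$,
$$\log\frac{\theta(\mu_1)\theta(\mu_2)}{\Theta_0\Theta_1}\ \ge\ \log\frac{\theta(\frac12)}{\theta(\frac12+\mu_1-\mu_2)}\ \ge\ -O\big(\omega(c_1^2+c_2^2)\big)=-o(b^2).$$
Substituting the three estimates into (17) proves the lemma. ∎
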